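# Non-crossing marginal effects in additive quantile regression: a short proof of asymptotic normality and a boundary term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorem of Dette and Scheder for marginal effects in additive quantile regression. The initial kernel estimate is compared with a vertical shift of its population version, after which Bernstein's inequality and second moments suffice. The bandwidth conditions, the leading kernel bias and the variance are the original ones. The original statement, however, needs two corrections. First, implicit regularity conditions have to be added: chiefly an interior point, a Lipschitz conditional density, a smooth transformation, a centred rearrangement kernel, a fine grid and non-degenerate denominators. Second, the centring must contain a deterministic boundary term. If boundary kernels are used, this term is negligible and the original formula holds verbatim. Examples show that the statement is false without the boundary term or without the added smoothness.

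Keywords and Phrases: additive models, conditional quantiles, marginal integration, monotone rearrangements, boundary bias

## 1 Introduction

In an additive quantile model the conditional $\alpha$-quantile of a response $Y$ given a $d$-dimensional predictor $\mathbf X$ has the form

$$Q(\alpha|\mathbf x)=\sum_{k=1}^d Q_k(\alpha|x_k)+c(\alpha),\qquad E[Q_k(\alpha|X_k)]=0. \tag{1.1}$$

The marginal effect $q_1(\alpha|x_1)=Q_1(\alpha|x_1)+c(\alpha)$ can then be estimated at a one-dimensional rate [see De Gooijer and Zerom (2003) or Horowitz and Lee (2005)]. Dette and Scheder (2007) constructed an estimate which is also monotone in $\alpha$. They invert a Nadaraya-Watson estimate of the conditional distribution function by a smoothed rearrangement [see Dette, Neumeyer and Pilz (2006) and Dette and Volgushev (2008)] and then apply marginal integration [see Linton and Nielsen (1995)]. Their main result, Theorem 3.1, asserts asymptotic normality. All our statements about it refer to the 2007 preprint; we have not compared the journal version [Dette and Scheder (2011)].

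The original proof expands the integrated rearrangement kernel to second order and controls the intermediate points by a cited uniform convergence theorem. It then splits the linear term in two and decomposes each part again by conditioning. We know of no other proof, but related linearizations exist. The closest is Lemma B.4 of Volgushev, Birke, Dette and Neumeyer (2013), which treats the smoothed rearrangement for a kernel with Lipschitz derivative and bounds the remainder in the supremum norm. The unsmoothed map is studied by Chernozhukov, Fernández-Val and Galichon (2010) and Volgushev (2013). For local polynomial quantile estimates, Kong, Linton and Xia (2010) analyse marginal integration through a uniform Bahadur representation.

The present proof rests on two simplifications.

- Adding a constant to a function only changes the level at which it is inverted. We therefore replace the estimation error by its value at the quantile. The cost is an *average* of increments, which is bounded by a variance. No derivative of the kernel and no uniform convergence theorem is needed.
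- We centre at the ratio of the expected numerator and denominator. The bias then becomes a deterministic calculation, and the random part needs a single projection.

The ingredients have precedents. Freezing the empirical process at the quantile is the idea of Bahadur (1966). Shift equivariance and localization of rearrangements are used by Anevski and Fougères (2019). Normalizing by the expected denominator is discussed by Kong, Linton and Xia (2010), and the projection is that of Hoeffding (1948). Our contribution is the averaged bound in Lemma 5.1 and the short argument which it permits.

Read literally, the theorem of Dette and Scheder is false, so it cannot be proved exactly as printed. We add the regularity conditions (A)–(C) of Section 3 and keep the boundary bias, which their proof omits. Under these conditions we obtain the limit law for the original estimate and the full range of bandwidths, together with a necessary and sufficient condition for the printed formula.

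Section 2 defines the estimate and Section 3 states the results. Section 4 contains two counterexamples to the printed statement, and the proofs are given in Section 5.

## 2 Rearrangement and marginal integration

Let $Z_i=(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. Write $\mathbf X_i=(U_i,V_i)$, where $U_i\in[0,1]$ is the first coordinate and $V_i\in\mathcal C=[0,1]^m$, $m=d-1\ge1$. The densities of $\mathbf X_i$ and $V_i$ are $p$ and $p_V$, and $F(y|\mathbf x)$ is the conditional distribution function. We fix $\alpha\in(0,1)$ and $x_1\in(0,1)$ and put $Q(v)=Q(\alpha|x_1,v)$. In model (1.1),

$$q_1=q_1(\alpha|x_1)=\int_{\mathcal C}Q(v)p_V(v)\,dv .$$

The bandwidths $h_1,g_2,h_d$ of Dette and Scheder are denoted here by $h,g,r$. The initial estimate is

$$\hat F(y|v)=\frac{\sum_{i}w_i(v)I\{Y_i\le y\}}{\sum_{i}w_i(v)},\qquad w_i(v)=\frac1{hg^m}K\Big(\frac{x_1-U_i}{h}\Big)L\Big(\frac{v-V_i}{g}\Big). \tag{2.1}$$

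It need not be monotone, because $L$ takes negative values.

Let $H$ be a strictly increasing distribution function and $y_k=H^{-1}(k/N)$, $k=1,\dots,N$, where $y_N=\infty$ is allowed. Let $\xi$ be an auxiliary random variable with density $K_d$. For an arbitrary function $G$ define

$$S(G)=\frac1{Nr}\sum_{k=1}^N\int_{-\infty}^\alpha K_d\Big(\frac{G(y_k)-u}{r}\Big)du=\frac1N\sum_{k=1}^N P_\xi\big(G(y_k)\le\alpha+r\xi\big). \tag{2.2}$$

The estimate of Dette and Scheder is

$$\hat q_1=\frac1n\sum_{j=1}^nH^{-1}\big(S(\hat F(\cdot|V_j))\big). \tag{2.3}$$

The population version of (2.1) is

$$F_n(y|v)=\frac{E[w_1(v)I\{Y_1\le y\}]}{p_n(v)},\qquad p_n(v)=E[w_1(v)].$$

Under the assumptions below and for large $n$, the equation $F_n(y|v)=\alpha$ has a unique solution $z_n(v)$. Let $\mathcal B$ be the set of $v\in\mathcal C$ which have a coordinate within $g$ of $0$ or $1$. We call the deterministic quantity

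$$e_n=\int_{\mathcal B}\big(z_n(v)-Q(v)\big)p_V(v)\,dv \tag{2.4}$$

the boundary term.

## 3 Asymptotic normality

The following assumptions are taken from Dette and Scheder (2007).

(3.1) The density $p$ is positive on $[0,1]^d$, and $p$ and all $F(y|\cdot)$ belong to $C^q([0,1]^d)$. Each $F(\cdot|\mathbf x)$ has a continuous derivative $f(\cdot|\mathbf x)$, which is positive at $Q(\alpha|\mathbf x)$.

(3.2) The kernels $K$ and $L$ are supported on $[-1,1]$ and $[-1,1]^m$ and integrate to one. The first moment of $K$ and the moments of $L$ of orders $1,\dots,q-1$ vanish. The kernel $K_d$ is a probability density on $[-1,1]$.

(3.3) $N=O(n)$, $\quad nh^5=O(1)$, $\quad ng^{2q+1}=O(1)$, $\quad r=o(h)$, $\quad nhg^{2m}r^2\to\infty$.

We add three conditions.

(A) The three kernels are bounded, $E[\xi]=0$, and $\sqrt{nh}=o(N)$.

(B) In a neighbourhood of the graph $\{(Q(\alpha|\mathbf x),\mathbf x)\}$, the density $f$ is jointly continuous and uniformly Lipschitz in $y$, and the $\mathbf x$-derivatives of $F$ up to order $q$ are bounded. On an open interval containing $Q(\mathcal C)$, the function $H$ has a positive Lipschitz derivative.

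(C) $\displaystyle\liminf_{g\to0}\ \inf_{v\in\mathcal C}\ g^{-m}\int_{\mathcal C}L\big((v-t)/g\big)\,dt>0$.

These conditions make explicit what the original proof takes for granted. That proof sets $N=n$ and takes $H$ uniform. It neglects the smoothing error of the rearrangement, uses Taylor remainders uniformly in $v$, and replaces the denominator of (2.1) by a multiple of $p$ at every point. Some lower bound on $N$ is clearly needed, since $N=O(n)$ allows $N=1$. For the smoothness conditions see Example 4.2.

**Theorem 3.1.** *Let $\alpha,x_1\in(0,1)$, and assume (3.1)–(3.3) and (A)–(C). Then $e_n=O(g^2)$ and*

$$\sqrt{nh}\,\big(\hat q_1-q_1+b_1-e_n\big)\xrightarrow{\mathcal D}\mathcal N(0,s^2),$$

*where, with $\kappa_2=\frac12\int t^2K(t)\,dt$,*

$$b_1=\kappa_2h^2\int_{\mathcal C}\Big(\partial_1^2F+2\,\frac{\partial_1F\,\partial_1p}{p}\Big)\frac{p_V}{f}\,dv,\qquad s^2=\alpha(1-\alpha)\int K^2(t)\,dt\int_{\mathcal C}\frac{p_V^2}{f^2p}\,dv .$$

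*Here $\partial_1$ is the derivative in the first covariate at fixed $y$, and all functions are evaluated at $y=Q(v)$, $\mathbf x=(x_1,v)$.*

The quantities $b_1$ and $s^2$ are exactly those of Dette and Scheder, whose assertion is

$$\sqrt{nh}\,\big(\hat q_1-q_1+b_1\big)\xrightarrow{\mathcal D}\mathcal N(0,s^2). \tag{3.4}$$

The classical remedy for boundary effects is to use boundary kernels [see Gasser and Müller (1979)]. By this we mean that, for $v\in\mathcal B$, the kernel $L$ in (2.1) is replaced by a kernel $L_v$ supported on $\{t\in[-1,1]^m: v-gt\in\mathcal C\}$. It has integral one and vanishing moments of orders $1,\dots,q-1$, and it is measurable and uniformly bounded in $(v,t)$.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, (3.4) holds if and only if $\sqrt{nh}\,e_n\to0$. Moreover, (3.4) holds in each of the following cases.*

*(a) Boundary kernels are used. Condition (C) is then automatic.*

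*(b) The estimate is unmodified, $L$ is a product of univariate kernels of order $q$, and the components $Q_2(\alpha|\cdot),\dots,Q_d(\alpha|\cdot)$ in (1.1) are constant near $0$ and near $1$.*

**Remark 3.1.** The original assumption that $K_d'$ is Lipschitz continuous is not needed. In particular, $K_d$ may be the Epanechnikov kernel, which is used in the simulations of Dette and Scheder although its derivative jumps at $\pm1$. Their further statements on the internalized estimate and on dependent data are not considered here.

**Remark 3.2.** Condition (3.3) implies $(nh)^{-1/2}=o(g^2)$. A boundary term of exact order $g^2$ therefore cannot be made negligible by any admissible choice of bandwidths.

## 4 Two examples

In both examples $d=2$, $\mathbf X$ is uniform on $[0,1]^2$, $\alpha=1/2$, $q=4$ and

$$N=n,\quad h=n^{-1/5},\quad g=n^{-1/9},\quad r=n^{-2/9},\quad L(t)=\tfrac38(3-5t^2)I\{|t|\le1\}.$$

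For $K$ and $K_d$ we take the biweight kernel. Since $nhg^2r^2=n^{2/15}$, all bandwidth and kernel conditions of Dette and Scheder hold. For $0\le s\le1$ put

$$\lambda(s)=\int_{-1}^sL(t)\,dt=\frac12+\frac{9s-5s^3}{8},\qquad \mu(s)=\int_{-1}^stL(t)\,dt=\frac3{32}(1-s^2)(5s^2-1).$$

As $\lambda\ge1/2$, condition (C) is satisfied.

**Example 4.1** (the boundary term is needed). Let $H$ be the standard normal distribution function and $Y=V^2+\zeta$. Here $\zeta$ is independent of $\mathbf X$ and has a smooth, positive, symmetric density which is constant on $[-2,2]$. Theorem 3.1 applies. Since $F(y|\mathbf x)$ is an affine function of $y-v^2$ for $y\in[-1,2]$,

$$z_n(v)=\frac{\int_0^1t^2L((v-t)/g)\,dt}{\int_0^1L((v-t)/g)\,dt}.$$

Thus $z_n(v)-v^2$ is $O(g^2)$ for $v\le g$, and equals $2g\mu(s)/\lambda(s)+O(g^2)$ for $v=1-gs$. Hence

$$e_n=2g^2\int_0^1\frac{\mu(s)}{\lambda(s)}\,ds+O(g^3).$$

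Let $s_0=5^{-1/2}$. On $(0,s_0)$ we have $\mu<0$ and $\lambda<\lambda(s_0)$. On $(s_0,1)$ we have $\mu>0$ and $\lambda>\lambda(s_0)$, because $\lambda$ is concave and $\lambda(s_0)<1=\lambda(1)$. Since $\int_0^1\mu=0$,

$$\int_0^1\frac\mu\lambda=\int_0^1\mu\Big(\frac1\lambda-\frac1{\lambda(s_0)}\Big)<0 .$$

As $\sqrt{nh}\,g^2=n^{8/45}$, the left-hand side of (3.4) tends to $-\infty$ in probability.

**Example 4.2** (a continuous density is not enough). Let $Y$ be independent of $\mathbf X$, with a continuous positive density and quantile function $F^{-1}(\beta)=\beta+|\beta-\frac12|^{3/2}$ near $\frac12$. Let $H(y)=y$ near $\frac12$. Then (3.1) holds, $F_n=F$, $q_1=\frac12$ and $b_1=e_n=0$.

Put $t=n^{-31/90}\log n$. Inequality (5.5) below, which does not use (B), shows that $\max_{j,k}|\hat F(y_k|V_j)-F(y_k)|\le2t$ with probability tending to one. Since $S$ reverses order, on this event

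$$S(\hat F(\cdot|V_j))\ge S(F+2t)=E\big[F^{-1}(\tfrac12-2t+r\xi)\big]+O(1/n)=\tfrac12+r^{3/2}E|\xi|^{3/2}+O(t).$$

Here $r^{3/2}=n^{-1/3}$ dominates both $t$ and $(nh)^{-1/2}$. The left-hand side of (3.4) therefore tends to $+\infty$ in probability. The same calculation applies if the singularity is placed in $H$ instead of $F^{-1}$. If both functions are linear near $\frac12$ but $E[\xi]\ne0$, it gives a shift of order $r$.

## 5 Appendix: proofs

The following deterministic lemma contains everything we need about the rearrangement.

**Lemma 5.1.** *Let $K_d\le M$ and $E[\xi]=0$. Let $F:\mathbb R\cup\{\infty\}\to\mathbb R$ satisfy $F\le\alpha-1/M$ on $(-\infty,y_-]$ and $F\ge\alpha+1/M$ on $[y_+,\infty]$. Suppose that on $J=[y_-,y_+]$ the derivatives $F'$ and $H'$ exist, lie in $[1/M,M]$ and are $M$-Lipschitz. Let $F(z)=\alpha$ and $\mathcal I=\{k:|F(y_k)-\alpha|\le2r\}$.*

*If $1/N\le r\le r_0$, then $\#\mathcal I=O(Nr)$. If in addition $|\gamma|\le r$ and $\max_k|G(y_k)-F(y_k)|\le r$, then*

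$$H^{-1}(S(G))=z-\frac{\gamma}{F'(z)}+O\Big(r^2+\frac1N+\omega\Big),\qquad \omega=\frac1{Nr}\sum_{k\in\mathcal I}|G(y_k)-F(y_k)-\gamma| .$$

*The number $r_0>0$ and the implied constants depend only on $M$.*

**Proof.** Let $R=H\circ F^{-1}$, with the inverse taken on $J$. For $|\beta-\alpha|<1/M$, exactly $\lfloor NR(\beta)\rfloor$ indices $k$ satisfy $F(y_k)\le\beta$. Since $R'$ is bounded and Lipschitz, this gives $\#\mathcal I=O(Nr)$ and, by (2.2),

$$S(F+\gamma)=E[R(\alpha-\gamma+r\xi)]+O(1/N)=H(z)-\gamma\frac{H'(z)}{F'(z)}+O(r^2+1/N). \tag{5.1}$$

Now compare $S(G)$ and $S(F+\gamma)$ term by term in (2.2). For $k\notin\mathcal I$ the two probabilities are both $0$ or both $1$. For $k\in\mathcal I$ they differ by at most $M|G(y_k)-F(y_k)-\gamma|/r$. Hence

$$|S(G)-S(F+\gamma)|\le M\omega=O(r).$$

In particular $S(G)=H(z)+O(r)$, which lies in $H(J)$ for small $r$. On this interval $H^{-1}$ has a Lipschitz derivative, so

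$$H^{-1}(S(G))=z+\frac{S(G)-H(z)}{H'(z)}+O(r^2).$$

Inserting (5.1) and the bound for $|S(G)-S(F+\gamma)|$ proves the lemma. □

**Proof of Theorem 3.1.** Throughout, $n$ is large, and all bounds are uniform in $v$, $j$ and $k$. Put

$$\varepsilon=(nh)^{-1/2},\qquad\delta=(nhg^m)^{-1/2}.$$

By (3.3), $h^2=O(\varepsilon)$ and $\varepsilon=o(g^mr)$. Since $r=o(h)$, this gives $h=o(g^m)$. Thus $r\le h\le g$, so $ng^5\to\infty$ and $q\ge3$. Moreover $g^{2q}/\varepsilon^2=ng^{2q+1}h/g$, $\delta^2/\varepsilon=\varepsilon/g^m$ and $\delta^2r/\varepsilon^2=r/g^m$ all tend to zero. Together with (A) we obtain

$$r^2+g^q+\frac1N+\delta^2+\delta\sqrt r=o(\varepsilon),\qquad \varepsilon=o(r),\qquad \frac{\delta^2}{r^2}=o(g^m)=o\big(n^{-m/(2q+1)}\big). \tag{5.2}$$

In particular $Nr\to\infty$.

*Step 1: the bias.* By (C), $p_n$ is bounded below by a positive constant, and $p_n(v)=p(x_1,v)+O(g)$ outside $\mathcal B$. Hence $F_n(y|v)$ is an average of $F(y|\mathbf x)$ over points $\mathbf x$ within $O(g)$ of $(x_1,v)$, with signed weights of mass one and bounded total variation.

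Being monotone in $y$ and continuous in $y$ and in $\mathbf x$, the function $F$ is uniformly continuous on $[-\infty,\infty]\times[0,1]^d$, and $Q$ is continuous. It follows that $F_n(y|v)\to F(y|x_1,v)$ uniformly. By (B) there is an $\eta>0$ such that, for $|y-Q(v)|\le\eta$, the derivatives $f_n=\partial_yF_n$ are uniformly Lipschitz in $y$ and converge uniformly to $f(y|x_1,v)$. So every $F_n(\cdot|v)$ satisfies the hypotheses of Lemma 5.1, with $J=[Q(v)-\eta,Q(v)+\eta]$ and a common $M$. In particular $z_n$ is well defined, and $z_n\to Q$ uniformly.

By the mean value theorem,

$$z_n(v)-Q(v)=-\frac{E\big[w_1(v)\big(F(Q(v)|\mathbf X_1)-\alpha\big)\big]}{p_n(v)\big(f(Q(v)|x_1,v)+o(1)\big)} . \tag{5.3}$$

The numerator is a kernel average of $\Gamma(\mathbf x)=(F(Q(v)|\mathbf x)-\alpha)p(\mathbf x)$, which vanishes at $(x_1,v)$. It is therefore $O(g)$. Since $\mathcal B$ has measure $O(g)$, we get $e_n=O(g^2)$. For $v\notin\mathcal B$, Taylor's formula, applied first in the last $m$ coordinates and then in the first, shows that the numerator equals

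$$\kappa_2h^2\,\partial_1^2\Gamma(x_1,v)+O(h^3+g^q),\qquad\text{where }\ \partial_1^2\Gamma(x_1,v)=p\,\partial_1^2F+2\,\partial_1F\,\partial_1p .$$

Integrating (5.3) gives $E[z_n(V_1)]=q_1-b_1+e_n+o(\varepsilon)$. As $z_n$ is bounded and $n^{-1/2}=o(\varepsilon)$,

$$\frac1n\sum_{j=1}^nz_n(V_j)=q_1-b_1+e_n+o_p(\varepsilon). \tag{5.4}$$

*Step 2: linearization.* We have $\hat F-F_n=D/(1+\rho)$, where

$$D(y,v)=\sum_{i=1}^n\frac{w_i(v)\big(I\{Y_i\le y\}-F_n(y|v)\big)}{np_n(v)},\qquad\rho(v)=\sum_{i=1}^n\frac{w_i(v)-p_n(v)}{np_n(v)} .$$

Put $v=V_j$ and condition on $Z_j$. In either sum every term is $O(\delta^2)$. The terms with $i\ne j$ are independent and centred, and their total variance is $O(\delta^2)$.

Bernstein's inequality states that a sum of independent centred variables, bounded by $B$ and of total variance at most $\sigma^2$, exceeds $t$ in modulus with probability at most $2\exp\{-t^2/(2\sigma^2+2Bt/3)\}$ [see Boucheron, Lugosi and Massart (2013), Chap. 2]. So there is a $c>0$ such that, for $\delta\le t\le1$ and all $y$,

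$$P\big(|D(y,V_j)|>t\text{ or }|\rho(V_j)|>t\ \big|\ Z_j\big)\le4\exp(-ct^2/\delta^2). \tag{5.5}$$

Take $t=r/2$, and sum over $j$ and over $y\in\{y_1,\dots,y_N,z_n(V_j)\}$. There are $O(n^2)$ terms, so the sum tends to zero by (5.2). With probability tending to one we thus have, at all these points,

$$|D|\le r/2,\qquad|\hat F-F_n|\le r,\qquad\hat F-F_n=D+O(r^2).$$

On this event apply Lemma 5.1 to $F=F_n(\cdot|V_j)$, $G=\hat F(\cdot|V_j)$ and $\gamma=\gamma_j:=D(z_n(V_j),V_j)$. With $\mathcal I_j$ the corresponding index set, we obtain

$$H^{-1}\big(S(\hat F(\cdot|V_j))\big)=z_n(V_j)-\frac{\gamma_j}{f_n(z_n(V_j)|V_j)}+O\Big(r^2+\frac1N+\omega_j\Big),\qquad\omega_j=\frac1{Nr}\sum_{k\in\mathcal I_j}|D(y_k,V_j)-\gamma_j| .$$

For $k\in\mathcal I_j$ the interval between $y_k$ and $z_n(V_j)$ has length $O(r)$. Up to sign, the $i$th term of $D(y_k,V_j)-\gamma_j$ is $w_i/(np_n)$ times the sum of $O(r)$ and the indicator that $Y_i$ lies in this interval. Since $f$ is bounded there, the terms with $i\ne j$ have total conditional variance $O(\delta^2r)$. As $\mathcal I_j$ depends only on $V_j$ and has $O(Nr)$ elements,

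$$E[\omega_j]=O(\delta\sqrt r+\delta^2)=o(\varepsilon).$$

Averaging over $j$ and using Markov's inequality and (5.4), we arrive at

$$\hat q_1-q_1+b_1-e_n=-\frac1{n^2}\sum_{i,j=1}^n\psi(Z_i,V_j)+o_p(\varepsilon), \tag{5.6}$$

where

$$\psi(Z_i,v)=\frac{w_i(v)\big(I\{Y_i\le z_n(v)\}-\alpha\big)}{\varphi_n(v)},\qquad\varphi_n(v)=p_n(v)f_n(z_n(v)|v).$$

*Step 3: the limit.* By the definition of $z_n$, we have $E[\psi(Z_1,v)]=0$ for every $v$. Put

$$\bar\psi(Z_i)=\int_{\mathcal C}\psi(Z_i,v)p_V(v)\,dv,\qquad\chi_{ij}=\psi(Z_i,V_j)-\bar\psi(Z_i).$$

Then $\chi_{ij}=O(n\delta^2)$, so the diagonal terms contribute $O(\delta^2)$ to $n^{-2}\sum_{i,j}\chi_{ij}$. For $i\ne j$, the variable $\chi_{ij}$ has mean zero given $Z_i$ and also given $Z_j$. Off-diagonal terms belonging to different pairs $\{i,j\}$ are therefore uncorrelated, and their contribution has second moment $O(\delta^4)$. Since $\delta^2=o(\varepsilon)$, the double average in (5.6) may be replaced by $n^{-1}\sum_i\bar\psi(Z_i)$.

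A change of variables gives $\bar\psi(Z_1)=h^{-1}K((x_1-U_1)/h)A_n$, with the bounded variable

$$A_n=\int_{\{t:\,V_1+gt\in\mathcal C\}}L(t)\big(I\{Y_1\le z_n(V_1+gt)\}-\alpha\big)\frac{p_V}{\varphi_n}(V_1+gt)\,dt .$$

Condition on $\mathbf X_1=(x_1-hu,v)$, where $|u|\le1$ and $v$ is in the interior of $\mathcal C$. By Step 1,

$$A_n=\big(I\{Y_1\le Q(v)\}-\alpha\big)\frac{p_V(v)}{p(x_1,v)f(Q(v)|x_1,v)}+o(1),$$

unless $Y_1$ falls in an interval of length $o(1)$ around $Q(v)$, which has probability $o(1)$. The conditional second moment of $A_n$ thus tends to $\alpha(1-\alpha)p_V^2/(pf)^2$. By dominated convergence,

$$hE[\bar\psi(Z_1)^2]=\iint K^2(u)\,E[A_n^2\,|\,\mathbf X_1=(x_1-hu,v)]\,p(x_1-hu,v)\,du\,dv\longrightarrow s^2 .$$

The variables $\sqrt{h/n}\,\bar\psi(Z_i)$ are independent, centred and bounded by $O(\varepsilon)$, and their variances sum to $s^2+o(1)$. By Lindeberg's theorem their sum converges in distribution to $\mathcal N(0,s^2)$. In view of (5.6), this proves the theorem. □

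**Proof of Corollary 3.2.** The equivalence is immediate from Theorem 3.1, because $e_n$ is deterministic. For the two special cases it suffices to show that the numerator in (5.3) is $O(h^2+g^q)$ on $\mathcal B$, since then $e_n=O(g(h^2+g^q))=o(\varepsilon)$.

(a) For $v\in\mathcal B$, the proof of Theorem 3.1 uses only the boundedness and the support of the kernel, together with (C). It therefore covers boundary kernels. For these, the Taylor expansion in Step 1 is valid on $\mathcal B$ as well.

(b) In the kernel average of $\Gamma$, integrate first over the first covariate and over those coordinates in which $v$ is at distance at least $g$ from $0$ and $1$. Up to $O(h^2+g^q)$, this fixes these coordinates at their values in $(x_1,v)$. In the remaining coordinates $Q(\alpha|\cdot)$ is constant on the range of integration, so $\Gamma$ vanishes there. □
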